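# How Many Events Can One Trust Value Serve? Minimax Map Recovery with Malicious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fusion Center (FC) must decide $d$ binary events, such as the state of every segment of a road map, from the reports of $N$ robots. It is promised only $L\le N/4$ legitimate robots, and it holds a single noisy trust value per robot. The malicious robots may collude and overhear the legitimate reports, but they do not see the trust values. The sensing and trust distributions are fixed and known. We ask how many events the FC must get wrong.

When $L$ is a large constant multiple of $\sqrt N$ and $N$ is large, every rule that tests the events separately errs on a constant fraction of them in the worst case. We give a joint rule that makes only $(1+o(1))\log\log d/\log\Lambda$ mistakes as $d\to\infty$ with $d\le\exp(N^c)$, and we show that no rule does better. Here $c>0$ is a small constant, and $\Lambda$ is an explicit function of the sensing errors alone.

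For all $L$ above a large multiple of $\sqrt N$ and all large $d$, we also locate two transitions. Mistakes become unavoidable when $\log d$ reaches the order $L^2/N$. Their number jumps from $O(\log\log d)$ to at least $\lfloor d^{1/10}\rfloor$ when $\log d$ reaches the order $\sqrt{L^3/N}$, up to a factor $\sqrt{\log\log d}$.

## I. Introduction

A crowdsensing server rarely has just one question to answer. A traffic service needs the state of every road, and a mapping team needs the occupancy of every cell. Physical evidence about a sender, such as a wireless fingerprint, belongs to the transmission and does not grow with the number of events reported in it. The same noisy evidence must then support all of the decisions of the Fusion Center (FC). We study how far it can be stretched.

Without such evidence, malicious sensors can blind the FC once they form half of the network [3], [4]. Cavorsi, Akgün, Yemini, Goldsmith, and Gil [1] attach a stochastic *trust value* to each robot. For a single event they propose two tests that can work with a malicious majority, the Two Stage Approach (2SA) and the Adversarial Generalized Likelihood Ratio Test (A-GLRT). Their extended paper [2] bounds the error of the 2SA and identifies a malicious proportion beyond which it ignores all reports. Their experiment has six road segments, but their theory treats one event at a time.

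Abrardo et al. [5] decide a sequence of events jointly, without trust values, against sensors that flip their bits independently. In list-decodable learning [6]–[8], a learner facing a corrupted majority outputs several candidates. Obtaining a single answer is usually made possible by some verified data [6], [9], [10]. Our FC has no verified data, and any of its trust values may be misleading. To our knowledge, the number of mistakes it must make on many events has not been studied.

Let $K^*$ be the smallest number of mistakes that the FC can guarantee with probability $3/4$, for $d$ events and at least $L$ legitimate robots out of $N$. Put $x=N\log d/L^2$. Under the model of Section II, for $C\sqrt N\le L\le N/4$ and $d\ge C$, we prove the following.

| Range | Minimax number of mistakes $K^*$ |
|---|---|
| $x\le c$ | $0$ |
| $x\ge C$ and $L\ge x^C\log d$ | $\log x/\log\Lambda+O(\log\log x)$ |
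| $x\ge C$ and $L^3\ge CN\log^2 d\,\log x$ | $\Theta(\log x)$ |
| $L^3\le cN\log^2 d$ | at least $\lfloor d^{1/10}\rfloor$ |

The constants depend only on the sensing and trust distributions, and $\Lambda$ is given in (2). The first row is a union bound, and the other three are our main results. In particular, $C\sqrt N$ legitimate robots, which is the order needed for a single event, suffice to decide all but $O(\log\log d)$ of up to $\exp(N^c)$ events. In the same setting, any single-event test applied to each event, including the 2SA and the A-GLRT, makes $\Omega(d)$ mistakes in expectation.

Our rule rests on a dichotomy. If few robots report consistently with the true map, then the trust values of that small group carry little noise, and the map can be recovered exactly. If many do, then the true map lies near one of a few candidates, and only a small set of events is needed to choose among them.

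Several tools are borrowed. The unbiased score of Section III-A is standard for noisy labels [11]. The overlap argument in Lemma 4 adapts the pigeonhole argument of [7], and the sampling argument there follows [12]. Selecting a candidate through pairwise test sets is classical [13]. The filter of Section III-C is in the spirit of [8], [14]. The lower bounds use the second moment calculation familiar from sparse mixture detection [15]. It is known from mean testing [16] that seeing the clean data can strengthen an adversary.

## II. Problem Formulation

There are $N$ robots and $d\ge2$ events. The true *map* is $\xi\in\{0,1\}^d$, and robot $i$ sends a report $Y_i\in\{0,1\}^d$. An unknown set $\mathcal L$ of robots is legitimate. The FC knows a lower bound $L$ on $n=|\mathcal L|$. We assume $12\le L\le N/4$ throughout.

**Definition 1 (Legitimate robot).** For $i\in\mathcal L$, the bit $Y_{ij}$ has law $P_{\xi_j}$, where $P_0(1)=P_{\rm FA}$ and $P_1(0)=P_{\rm MD}$ lie in $(0,1/2)$. These bits are independent across robots and events.

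**Definition 2 (Malicious robot).** The remaining robots are malicious. Their reports are chosen jointly by an *attack*, which is any randomized function of $\xi$, $\mathcal L$, and the legitimate reports.

These attacks include the independent ones of [1]. The trust model is that of [1].

**Assumption 1 (Trust values).** The FC observes one value $\alpha_i$ from a finite alphabet for each robot. Given $\mathcal L$, these values are independent of one another, of the map, and of all reports. The law of $\alpha_i$ is $p_{\rm L}$ for $i\in\mathcal L$ and $p_{\rm M}$ otherwise. The two laws are distinct and strictly positive. The FC knows $p_{\rm L},p_{\rm M},P_{\rm FA},P_{\rm MD}$.

### A. The objective of the FC

A *rule* maps the reports and trust values, possibly at random, to an estimate of $\xi$. A *mistake* is an event that it decides wrongly, and the distance between two maps is the number of events on which they differ. Let $K^*$ be the least integer $K$ such that some rule makes at most $K$ mistakes with probability at least $3/4$, for every map, every $\mathcal L$ with $|\mathcal L|\ge L$, and every attack.

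**Problem 1.** Determine how large $d$ can be before $K^*$ becomes polynomial in $d$.

**Problem 2.** Determine the leading term of $K^*$ when $d$ is well below this limit but too large for exact recovery.

The answers involve
$$V=\frac{L^2}{N},\qquad x=\frac{\log d}{V},\qquad \bar x=x+3, \tag{1}$$
and the numbers $\Lambda_b=\sum_y P_{1-b}(y)^2/P_b(y)$ for $b\in\{0,1\}$. We put
$$\Lambda=\min(\Lambda_0,\Lambda_1)=1+\frac{(1-P_{\rm FA}-P_{\rm MD})^2}{\max\{P_{\rm FA}(1-P_{\rm FA}),\,P_{\rm MD}(1-P_{\rm MD})\}}. \tag{2}$$

Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which may change between occurrences. All constants depend only on $p_{\rm L},p_{\rm M},P_{\rm FA},P_{\rm MD}$.

## III. Approach

We first show how trust values estimate sums over the legitimate robots. We then present the Crowd Algorithm, which addresses Problem 1, and a refinement of it, which addresses Problem 2.

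### A. Trust-Weighted Sums

Define the score
$$s(a)=\frac{p_{\rm L}(a)/p_{\rm M}(a)-1}{\chi^2(p_{\rm L}\|p_{\rm M})},\qquad s_i=s(\alpha_i).$$
It has mean $1$ under $p_{\rm L}$ and mean $0$ under $p_{\rm M}$. Let $\kappa=2/(\max s-\min s)^2$, so that $\kappa\le2$.

**Lemma 1.** If $g\in\mathbb R^N\setminus\{0\}$ is determined by the reports and $u>0$, then, conditionally on the reports,
$$\Pr\Big(\Big|\sum_{i=1}^N s_ig_i-\sum_{i\in\mathcal L}g_i\Big|\ge u\Big)\le 2\exp\big(-\kappa u^2/\|g\|_2^2\big).$$

*Proof.* By Assumption 1, conditioning on the reports does not change the law of the scores. Apply Hoeffding's inequality. ∎

We call the absolute difference in Lemma 1 the *error of the query* $g$. Fix the constants
$$\gamma=\tfrac13\big(\tfrac12-\max(P_{\rm FA},P_{\rm MD})\big),\qquad \beta=\tfrac12-2\gamma,$$
$$\eta=\min\Big\{\frac\gamma2,\frac{1-1/\Lambda}{16}\Big\},\qquad c_0=\frac{\kappa\gamma^2}2 .$$
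By Lemma 1, the estimate $\hat n=\sum_i s_i$ satisfies
$$|\hat n-n|\le\eta L \tag{3}$$
with probability at least $1-2e^{-\kappa\eta^2V}$.

Given weights $w\in[0,1]^N$, the *vote with weights $w$* decides that event $j$ occurred if and only if $\sum_i s_iw_i(2Y_{ij}-1)>0$.

Our algorithms select events after seeing the reports. We therefore need properties of the legitimate reports that hold for all selections at once. Write $\mathbb E_\xi$ for expectation over one legitimate report.

**Lemma 2.**

1. With probability at least $1-de^{-2\gamma^2L}$, every event is misreported by at most $\beta n$ legitimate robots.
2. With probability at least $1-2/d$, for every $r\ge1$ and every set $S$ of $r$ events, at most $ne^{1-\gamma^2r}+2\gamma^{-2}\log d$ legitimate robots misreport more than $\beta r$ events of $S$.
3. Fix $k\ge1$ and $\delta>0$. With probability at least $1-2d^{2k}2^{4^k}e^{-2L\delta^2}$, every $f:\{0,1\}^d\to[0,1]$ that depends on at most $2k$ coordinates satisfies $\big|\frac1n\sum_{i\in\mathcal L}f(Y_i)-\mathbb E_\xi f\big|\le\delta$.

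The proof is in the Appendix. We call the reports *typical* if the conclusions of parts 1 and 2 hold.

### B. The Crowd Algorithm

The algorithm is recursive, so we describe it on a set $J$ of $D\ge2$ events. Maps are restricted to $J$. Put
$$\bar z=\frac{\log D}{V}+3,\qquad X=\lceil A\bar z\log\bar z\rceil,\qquad \tau=\frac\gamma X,$$
$$r=\Big\lceil\gamma^{-2}\log\frac{2e}{\eta\tau}\Big\rceil,\qquad t=\lceil\gamma^{-2}\log 2D\rceil,\qquad k=\Big\lceil\frac{\log X}{\log\Lambda}\Big\rceil. \tag{4}$$

The constant $A\ge1$ is chosen as follows. Since $t=O(\log D)$ and $r,k=O(\log X)$, there is a constant $C_1$, independent of $A$, such that for all integers $l\ge0$,
$$\log\big(4(D+1)(2^{l+1}X)^tD^r\big)\le C_12^l\log D\log X,\qquad \log(4XD^k)\le C_1\log D\log X. \tag{5}$$
Since $X/\log X\ge A\bar z/(\log A+2)$, we can fix $A$ so large that, for all $\bar z\ge3$,
$$\kappa\eta^3X\ge(C_1+1)\,\bar z\log X. \tag{6}$$

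Let $X_d$ be the value of $X$ when $D=d$. We will work under the condition
$$L\ge4\gamma^{-3}\eta^{-1}X_d\log d. \tag{7}$$

*a) Crowds.* For a map $\theta$ and a set $S\subseteq J$ of $r$ events, let $E(\theta,S)$ be the set of robots that disagree with $\theta$ on more than $\beta r$ events of $S$. For $w\in[0,1]^N$, write $w(E)=\sum_{i\in E}w_i$, and call $|w|=\sum_iw_i$ the *mass* of $w$. We say that $w$ is a *crowd for $\theta$* if
$$w(E(\theta,S))\le\tau|w|\quad\text{for every such }S.$$
Let $w^\theta$ be a crowd for $\theta$ of maximum mass. It solves a linear program that involves only the reports. Call $\theta$ *heavy* if $|w^\theta|\ge N/X$, and *light* otherwise.

**Lemma 3.** If the reports are typical and (7) holds, then $w^\xi(\mathcal L)\ge(1-\eta)n$.

*Proof.* By (4), (7), and $X\le X_d$, each of the two terms in Lemma 2(2) is at most $\eta\tau n/2$. Hence $|E(\xi,S)\cap\mathcal L|\le\eta\tau n$ for every $S$.

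Set $u_i=1-w^\xi_i$ for $i\in\mathcal L$ and $u_i=0$ otherwise. If $|u|>\eta n$, then $u$ is a crowd for $\xi$. So is $w^\xi+u$, which contradicts the maximality of $w^\xi$. ∎

The next lemma holds for arbitrary reports.

**Lemma 4.**

1. For every $u\ge1$, at most $2u^tD^r$ maps $\theta$ have $|w^\theta|\ge N/u$.
2. A family of heavy maps with pairwise distances at least $r$ has fewer than $2X$ members.

*Proof.* For maps with $|w^\theta|>0$, let $\nu_\theta=w^\theta/|w^\theta|$. This is a probability distribution on robots.

For part 1, fix $\theta$ with $|w^\theta|\ge N/u$. Call an event *bad* if a robot drawn from $\nu_\theta$ disagrees with $\theta$ on it with probability more than $1/2-\gamma$. On any $r$ events, the expected fraction of disagreements is at most $\beta+\tau\le1/2-\gamma$. So fewer than $r$ events are bad.

Draw $t$ robots independently from $\nu_\theta$ and take their majority on each event, breaking ties toward $0$. On an event that is not bad, the majority differs from $\theta$ with probability at most $e^{-2\gamma^2t}\le1/(2D)$. With probability at least $1/2$, the majority map is therefore at distance less than $r$ from $\theta$.

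Each ordered $t$-tuple has probability at most $(u/N)^t$, so at least $\frac12(N/u)^t$ tuples have this property. There are $N^t$ tuples, and each has the property for at most $D^r$ maps. This proves part 1.

For part 2, let $\theta,\theta'$ belong to the family, and let $S$ consist of $r$ events on which they differ. Every robot lies in $E(\theta,S)$ or in $E(\theta',S)$, because $\beta<1/2$. Hence $\sum_i\min\{\nu_\theta(i),\nu_{\theta'}(i)\}\le2\tau$. Heaviness gives $\nu_\theta(i)\le X/N$.

The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. A family with $2X$ members would thus satisfy
$$X\ge\sum_i\max_\theta\nu_\theta(i)\ge2X-\binom{2X}{2}2\tau>2X-4\gamma X>X,$$
which is impossible. ∎

*b) Light maps.* Say that a light map $\theta$ *passes* if $\sum_is_iw_i^\theta\ge(1-3\eta)\hat n$.

**Lemma 5.** Condition on typical reports, assume (7), and let $J$ be determined by the reports. Outside a failure of probability at most $2e^{-V\bar z}$, the following hold whenever (3) does.

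1. If $\xi$ is light, then it passes.
2. If a light map $\theta$ passes, then the vote with weights $w^\theta$ makes no mistake on $J$.

*Proof.* For each light $\theta$, consider the $D+1$ queries $w^\theta$ and $(w_i^\theta(2Y_{ij}-1))_i$ for $j\in J$. Each has squared norm at most $|w^\theta|$. Maps of mass zero give no error.

Group the other light maps by the integer $l\ge0$ for which $N/(2^{l+1}X)\le|w^\theta|<N/(2^lX)$. By Lemmas 1 and 4, the probability that some query in group $l$ has error at least $\eta L$ is at most
$$4(D+1)(2^{l+1}X)^tD^r\exp(-\kappa\eta^2V2^lX)\le\exp(-2^lV\bar z).$$
Here we used (5), (6), and $\log D\le V\bar z$. Since $V\bar z\ge\log 2$, the sum over $l$ is at most $2e^{-V\bar z}$. Assume from now on that all of these errors are below $\eta L\le\eta n$.

If $\xi$ is light, then Lemma 3 and (3) give $\sum_is_iw_i^\xi\ge(1-2\eta)n\ge(1-3\eta)\hat n$. So $\xi$ passes.

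If $\theta$ passes, then $w^\theta(\mathcal L)\ge(1-3\eta)(1-\eta)n-\eta n\ge(1-5\eta)n$. By Lemma 2(1), for every $j\in J$,
$$(2\xi_j-1)\sum_{i\in\mathcal L}w_i^\theta(2Y_{ij}-1)\ge4\gamma n-5\eta n>\eta n.$$
The query error cannot change this sign. ∎

*c) Heavy maps.* If no light map passes, Lemma 5 indicates that the true map is heavy. The algorithm then chooses among a few heavy maps by solving a much smaller instance.

**Algorithm 1: CROWD($J$)**

1. If $|J|\le e^{c_0V}$, return the vote on $J$ with all weights equal to $1$.
2. Compute the crowds $w^\theta$. Choose a maximal family of heavy maps with pairwise distances at least $r$, and call its members *centers*.
3. For each pair of centers, mark $4r$ events on which they differ, or all such events if there are fewer. Let $J'$ be the set of marked events.
4. If some light map $\theta$ passes, return the vote on $J$ with weights $w^\theta$.
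5. Compute $\xi'=$ CROWD($J'$), and let $\hat\theta$ be a center closest to $\xi'$ on $J'$. Return $\xi'$ on $J'$ and $\hat\theta$ on $J\setminus J'$. If there is no center, return any map.

The choices in steps 2 and 3 follow a fixed order and do not use the trust values.

**Theorem 1.** Let $V\ge C$. For every map, legitimate set, and attack, with probability at least $1-Ce^{-cV}$, Algorithm 1 run on all $d$ events makes

1. no mistake, if $x\le c_0$;
2. at most $C\log\bar x$ mistakes, if $L^3\ge CN\log^2d\,\log\bar x$.

*Proof.* First consider step 1, on a set $J$ determined by the reports. If the conclusion of Lemma 2(1) holds, the legitimate robots give each event a correct margin of at least $4\gamma n$. By Lemma 1, the vote makes a mistake with probability at most $2|J|e^{-16\kappa\gamma^2V}\le2e^{-c_0V}$. When $x\le c_0$, we also have $de^{-2\gamma^2L}\le e^{-c_0V}$, since $c_0\le\gamma^2$ and $V\le L$. This proves part 1.

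For part 2 we may assume $x>c_0$. Then $\bar x=O(x)$, so the hypothesis implies (7). The reports are typical with probability at least $1-3/d\ge1-3e^{-c_0V}$. Condition on them. Steps 2 and 3 now determine a nested sequence of sets of events, whether or not the algorithm stops early. Lemma 5 therefore applies at every level.

*The recursion shrinks quickly.* By Lemma 4(2),
$$|J'|\le8X^2r\le\bar z^{\,C_2} \tag{8}$$
for a constant $C_2$. Denote the parameters of $J'$ by primes. Suppose that the call on $J'$ does not stop at step 1. Then $\log\bar z\ge c_0V/C_2$, so the assumption $V\ge C$ makes $\bar z$ as large as we wish. It follows that
$$\bar z'\le3+\frac{C_2\log\bar z}V\le\log\bar z,\qquad r'=O(\log\log\bar z),\qquad r'\le r/2. \tag{9}$$

Thus $\bar z$ drops by at least $1$ per level, and the recursion terminates. The failure probabilities in Lemma 5 sum to at most $4e^{-3V}$. Assume that none of these failures occurs, that (3) holds, and that the vote of step 1 at the last level is correct.

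*A call that goes beyond step 1 makes at most $2r$ mistakes.* We use induction from the last level. If the call returns at step 4, it makes no mistake. Otherwise $\xi$ is heavy, by Lemma 5. By maximality of the family of centers, some center $\theta^*$ is at distance less than $r$ from $\xi$.

The recursive call makes no mistake if it stops at step 1, and at most $2r'\le r$ mistakes otherwise. On $J'$, therefore, $\theta^*$ is at distance less than $2r$ from $\xi'$, and so is $\hat\theta$. Hence $\hat\theta$ and $\theta^*$ differ on fewer than $4r$ events of $J'$. By step 3, all events on which they differ were marked. Consequently,
$$\hat\theta=\theta^*\text{ on }J\setminus J',\qquad \operatorname{dist}(\hat\theta,\xi)<5r. \tag{10}$$

The call makes fewer than $r$ mistakes outside $J'$ and at most $r$ inside. This completes the induction. At the top level, $2r=O(\log\bar x)$. ∎

### C. The Refined Crowd Algorithm

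To reach the optimal constant, we search the chosen center for sets of $k$ wrong events. All parameters in this subsection are those of (4) with $D=d$.

For a center $\theta$ and a set $S$ of $k$ events, define the normalized likelihood ratio
$$f_S(y)=\frac1{\sigma_S}\prod_{j\in S}\frac{P_{1-\theta_j}(y_j)}{P_{\theta_j}(y_j)},\qquad \sigma_S=\prod_{j\in S}\Lambda_{\theta_j}^{1/2}.$$
Then $\sigma_S^2\ge\Lambda^k\ge X$. Also $0<f_S\le F$, where $F=\min(P_{\rm FA},P_{\rm MD})^{-k}$.

Let $\Delta=\{j:\theta_j\ne\xi_j\}$ and $\mu_S=\mathbb E_\xi f_S$. The $j$th likelihood ratio has mean $\Lambda_{\theta_j}$ if $j\in\Delta$. Otherwise it has mean $1$ and second moment $\Lambda_{\theta_j}$. Hence
$$\mu_S=\sigma_S\ \text{ if }S\subseteq\Delta,\qquad \mu_S\le\frac{\sigma_S}\Lambda\ \text{ if }S\not\subseteq\Delta,\qquad \mathbb E_\xi f_S^2=1\ \text{ if }S\cap\Delta=\emptyset. \tag{11}$$

We would like to estimate $\mu_S$ by Lemma 1, but the attack can make $\sum_if_S(Y_i)^2$ very large. A filter prevents this.

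*a) The filter for $\theta$.* Put $T=5rF^2/\eta$ and start with an empty list of sets. The *load* of robot $i$ is $G_i=\sum_{S\text{ listed}}f_S(Y_i)^2$, and the robot is *active* if $G_i\le T$. While some set $S$ of $k$ events is disjoint from all listed sets and satisfies
$$\sum_{i\text{ active}}f_S(Y_i)^2>N/\eta, \tag{12}$$
append the first such set to the list and update the loads. The filter uses only the reports.

When the filter stops, call a set of $k$ events *free* if it is disjoint from all listed sets. A free set $S$ is *flagged* if
$$\sum_{i\text{ active}}s_if_S(Y_i)\ge\frac{1+1/\Lambda}2\,\hat n\,\sigma_S.$$

**Lemma 6.** The list has at most $10rF^2$ sets. Suppose further that the reports satisfy the conclusion of Lemma 2(3) with $\delta=\eta F^{-3}$. Outside a failure of conditional probability at most $e^{-V\bar x}$, the following holds whenever (3) does. For every center with $|\Delta|<5r$, a free set $S$ is flagged if and only if $S\subseteq\Delta$.

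*Proof.* Over all appended sets, each robot contributes at most $T+F^2\le2T$ to the sums in (12). The length $m$ of the list therefore satisfies $m\le2\eta T=10rF^2$.

For a free set $S$, consider the query equal to $f_S(Y_i)$ on active robots and $0$ elsewhere. Its squared norm is at most $N/\eta$. There are at most $2Xd^k$ pairs of a center and a free set. By Lemma 1, (5), and (6), every such query has error less than $\eta L\sigma_S$, except with probability
$$4Xd^ke^{-\kappa\eta^3VX}\le e^{-V\bar x}.$$

Now fix a center with $|\Delta|<5r$ and a free set $S$. We bound the contribution of the legitimate robots that the filter removed. The listed sets are disjoint, so fewer than $5r$ of them meet $\Delta$. By (11),
$$\sum_{S'\text{ listed}}\mathbb E_\xi f_{S'}^2\le m+5rF^2\le3\eta T.$$
For each listed $S'$, the function $f_Sf_{S'}^2$ is at most $F^3$ and depends on $2k$ coordinates. Its mean is $\mu_S\,\mathbb E_\xi f_{S'}^2$, because $S$ and $S'$ are disjoint. Hence
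$$\frac1n\sum_{\substack{i\in\mathcal L\\ \text{inactive}}}f_S(Y_i)\le\frac1{nT}\sum_{i\in\mathcal L}f_S(Y_i)G_i\le\frac{3\eta T\mu_S+m\eta}T\le4\eta\sigma_S.$$

The average of $f_S$ over all legitimate robots is within $\eta$ of $\mu_S$. Adding the three errors gives
$$\Big|\sum_{i\text{ active}}s_if_S(Y_i)-n\mu_S\Big|\le6\eta n\sigma_S.$$

By (3), the flagging threshold is within $\eta n\sigma_S$ of the midpoint of $n\sigma_S/\Lambda$ and $n\sigma_S$. By the choice of $\eta$, that midpoint is at least $8\eta n\sigma_S$ away from each of these two values. The claim follows from (11). ∎

*b) Correcting the center.* Only the outermost call of Algorithm 1 changes.

**Algorithm 2: Refined Crowd Algorithm**

Run Algorithm 1 on all $d$ events, with two changes in the outermost call.

1. In step 3, run the filter for every center, and add the events of all listed sets to $J'$.
2. In step 5, after choosing $\hat\theta$, find all sets that are disjoint from $J'$ and flagged for $\hat\theta$. Flip $\hat\theta$ on their union before returning.

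**Theorem 2.** Let $V\ge C$ and $L\ge\bar x^{\,C}\log d$. For every map, legitimate set, and attack, with probability at least $1-Ce^{-cV}$, Algorithm 2 makes at most
$$\frac{\log\bar x}{\log\Lambda}+C\log\log\bar x$$
mistakes.

*Proof.* By Theorem 1(1), we may assume $x>c_0$. The quantities $X$, $F$, and $4^k$ are bounded by fixed powers of $\bar x$. The hypothesis on $L$ therefore implies (7). It also makes the failure probability in Lemma 2(3), with $\delta=\eta F^{-3}$, at most $1/d\le e^{-c_0V}$.

The proof of Theorem 1 used three properties of $J'$: it contains the marked events, it is determined by the reports, and its size is at most a fixed power of $\bar z$. The filters add at most $20XrF^2k$ events, so all three properties persist.

Outside the failures counted in that proof, one of two cases occurs. Either the outermost call returns the true map at step 4, or (10) holds and, by (9), the recursive call makes $O(\log\log\bar x)$ mistakes on $J'$.

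In the second case, apply Lemma 6 to $\hat\theta$. Every set of $k$ events outside $J'$ is free, and it is flagged exactly when it lies in $\Delta$. If $|\Delta\setminus J'|\ge k$, the flagged sets cover $\Delta\setminus J'$, and no mistake remains outside $J'$. Otherwise nothing is flipped, and at most $k-1$ mistakes remain there. Finally,
$$k-1\le\frac{\log X}{\log\Lambda}\le\frac{\log\bar x+\log\log\bar x+\log2A}{\log\Lambda}.\qquad∎$$

Neither algorithm needs to examine all maps. By Lemma 2(1) and the sampling argument in Lemma 4, the true map is the majority of some $t$-tuple of robots. Restricting $\theta$ to these $N^t$ majorities leaves the proofs unchanged. Under (7) we have $r,k=O(\log N)$, so the number and size of the linear programs and searches are at most $\exp(O(\log N\log d))$.

## IV. Lower Bounds and Comparison with Single-Event Rules

Throughout this section, each robot is legitimate independently with probability $\lambda=2L/N\le1/2$. A Chernoff bound gives $\Pr(|\mathcal L|<L)\le e^{-L/4}\le e^{-3}$. A rule that attains $K^*$ therefore makes at most $K^*$ mistakes with probability greater than $0.7$, for any random map and any attack. Put $\Gamma=\sum_ap_{\rm L}(a)^2/p_{\rm M}(a)$.

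**Lemma 7.** Suppose that the robots send independent messages, with law $P$ if legitimate and law $Q$ if malicious. Let $\mathbb P_{P,Q}$ be the joint law of all messages and trust values. Then
$$D_{\rm KL}(\mathbb P_{P,Q}\,\|\,\mathbb P_{Q,Q})\le8\Gamma V\chi^2(P\|Q).$$

*Proof.* Let $\bar p=\lambda p_{\rm L}+(1-\lambda)p_{\rm M}\ge p_{\rm M}/2$. For one robot, the second law is $\bar p(a)Q(y)$, and the first differs from it by $\lambda p_{\rm L}(a)(P(y)-Q(y))$. Their $\chi^2$ divergence is at most $2\lambda^2\Gamma\chi^2(P\|Q)$. Now use $D_{\rm KL}\le\chi^2$ and sum over the $N$ robots. ∎

We use three standard inequalities; see [17].

- *Pinsker.* Total variation distance is at most $\sqrt{D_{\rm KL}/2}$.
- *Bretagnolle–Huber.* The two error probabilities of any test between two laws sum to at least $\frac12e^{-D_{\rm KL}}$.
- *Fano.* Suppose that the law of the data, given each value of a uniform hidden parameter, has divergence at most $I$ from one fixed law. If each fixed output succeeds for at most a fraction $\pi$ of the parameter values, then
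$$\Pr(\text{success})\le\frac{I+\log2}{\log(1/\pi)}. \tag{13}$$
This form follows by applying the data processing inequality to the indicator of success.

**Theorem 3.**

1. If $V\le c$, then $K^*\ge d/2$.
2. If $V\ge1$, then $K^*\ge\log x/\log\Lambda-C$.
3. If $d\ge C$ and $L^3\le cN\log^2d$, then $K^*\ge\lfloor d^{1/10}\rfloor$.

*Proof of part 1.* Let $\xi$ be the all-zero or the all-one map with equal probability. Let the malicious robots report independently from $Q=\frac12(P_0^{\otimes d}+P_1^{\otimes d})$. Under either map, $\chi^2(P\|Q)\le1$.

A fixed output makes fewer than $d/2$ mistakes for at most one of the two maps. By Lemma 7 and Pinsker's inequality, a rule does so with probability at most $\frac12+\sqrt{4\Gamma V}$. This is below $0.7$ for small $V$.

*Proof of part 2.* By symmetry, assume $\Lambda=\Lambda_0$. Put $k=\lfloor\log(cx)/\log\Lambda\rfloor$. We show that $K^*\ge k$, and we may assume $k\ge1$. Then $\log d\ge x\ge1/c$ and $k\le\log\log d/\log\Lambda$. For small $c$ this gives $2k^2/d\le d^{-1/2}$.

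Let $\xi$ be the indicator of a uniformly random set of $k$ events. Let the malicious robots report independently from $Q=P_0^{\otimes d}$. Then $\chi^2(P\|Q)=\Lambda^k-1\le cx$, so Lemma 7 gives $I\le8\Gamma c\log d$.

An output with fewer than $k$ mistakes has fewer than $2k$ ones, and at least one of them lies in the support of $\xi$. A fixed output therefore succeeds for at most a fraction $2k^2/d\le d^{-1/2}$ of the maps. By (13), the success probability is at most $16\Gamma c+2\log2/\log d$. This is below $0.7$ for small $c$.

*Proof of part 3.* We construct an auxiliary experiment in which the FC fails, and then show that an attack can nearly reproduce it. Put
$$k=\lfloor d^{1/10}\rfloor,\qquad b=\lfloor d/k^2\rfloor\ge\tfrac12d^{4/5},\qquad q=\min\Big\{1,\frac{\log d}{20L\Lambda_0}\Big\}.$$
Take $k^2$ disjoint blocks of $b$ events, arranged in $k$ groups of $k$ blocks. Select one event uniformly and independently from each block. Let $S_u$ be the set of $k$ events selected in group $u$. Draw $U$ uniformly from $\{1,\dots,k\}$, and let $\xi$ be the indicator of $S_U$.

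In the auxiliary experiment, robot $i$ has switches $o_{i1},\dots,o_{ik}$. These are independent Bernoulli($q$) variables, except that $o_{iU}=1$ for legitimate robots. The robot reports independently from $P_{o_{iu}}$ on each event of $S_u$, and from $P_0$ on all unselected events. Trust values follow Assumption 1.

*The FC fails in the auxiliary experiment.* Reveal $S_1,\dots,S_k$ and all switches to the FC. The reports then carry no further information. Apply Lemma 7 with the switch vectors as messages. Here $\chi^2(P\|Q)=1/q-1$, so
$$I\le8\Gamma V\,\frac{20L\Lambda_0}{\log d}\le160\,\Gamma\Lambda_0\,c\log d.$$
The $k$ possible maps are at pairwise distance $2k$, so an output makes fewer than $k$ mistakes for at most one of them. By (13) with $\pi=1/k$, a rule achieves this with probability at most $0.1$, for small $c$ and large $d$.

*The legitimate reports have almost the correct law.* Condition on $\mathcal L$, $U$, $S_U$, and the switches. The legitimate reports in different blocks are then independent. They have the law of Definition 1 except in the blocks of groups $u\ne U$.

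Let $m_u$ be the number of legitimate robots with $o_{iu}=1$. In a block of group $u\ne U$, the likelihood ratio with respect to the correct law is an average over the $b$ positions of the selected event. Under the correct law, its $b$ terms are independent, with mean $1$ and second moment $\Lambda_0^{m_u}$. The total variation distance in this block is thus at most $\frac12(\Lambda_0^{m_u}/b)^{1/2}$.

Averaged over $\mathcal L$ and the switches, $m_u$ is binomial with parameters $N$ and $\lambda q$. Hence $\mathbb E\,\Lambda_0^{m_u/2}\le e^{2Lq\Lambda_0}\le d^{1/10}$. Summing over blocks, the joint law of $\mathcal L$, $\xi$, and the legitimate reports is within total variation distance
$$\tfrac12k^2b^{-1/2}d^{1/10}\le d^{-1/10}$$
of its law in the real model.

*The attack.* Given $\mathcal L$, $\xi$, and the legitimate reports, draw the malicious reports from their conditional law in the auxiliary experiment. Definition 2 permits this. The two experiments then generate the malicious reports and trust values by the same conditional laws, so they remain within distance $d^{-1/10}$. Every rule makes fewer than $k$ mistakes with probability at most $0.1+d^{-1/10}<0.7$. ∎

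Theorems 1–3 give the table in Section I. For a fixed value of $V$ they give the following.

**Corollary 1.** Fix a sufficiently large constant $a$, and let $L=\lceil a\sqrt N\rceil$. If $d\to\infty$ with $d\le\exp(N^c)$, then
$$K^*=(1+o(1))\,\frac{\log\log d}{\log\Lambda}.$$

*Proof.* Here $V\to a^2$, so $\log x=\log\log d+O(1)$. For small $c$ and large $N$, we have $\bar x^{\,C}\log d\le L$. Apply Theorem 2 and Theorem 3(2). ∎

The attack in Theorem 3(2) is very simple. Each malicious robot independently behaves as a legitimate robot would on a constant map. In the range of Corollary 1, collusion and overhearing therefore do not increase the leading term. Better trust values do not decrease it, as long as their distributions are fixed and strictly positive.

The sensing errors measured in [1] are $P_{\rm FA}=0.08$ and $P_{\rm MD}=0.21$, which give $\Lambda\approx4.04$. With these values, raising the number of events to the fourth power adds about one mistake to the leading term.

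As a benchmark, call a rule *event-by-event* if its decision on event $j$ depends only on the trust values and the reports about $j$. Applying the 2SA or the A-GLRT to each event gives such a rule.

**Theorem 4.** For every event-by-event rule, some map, legitimate set, and attack cause at least $d\big(\frac14e^{-CV}-e^{-L/4}\big)$ mistakes in expectation.

*Proof.* Let $\xi$ be uniform, and let the malicious robots report independently from $P_0^{\otimes d}$. The data used for event $j$ have law $\mathbb P_{P_1,P_0}$ or $\mathbb P_{P_0,P_0}$, according to the value of $\xi_j$. By Lemma 7 and the Bretagnolle–Huber inequality, the decision is wrong with probability at least $\frac14e^{-8\Gamma\Lambda_0V}$. Outcomes with $|\mathcal L|<L$ contribute at most $de^{-L/4}$ to the expected number of mistakes. ∎

In the setting of Corollary 1, this lower bound is $\Omega(d)$.

## V. Conclusion

One noisy trust value per robot, hidden from the attacker, can serve many events if they are decided jointly. With a large multiple of $\sqrt N$ legitimate robots and up to $\exp(N^c)$ events, the minimax number of mistakes is asymptotic to $\log\log d/\log\Lambda$, whereas event-by-event rules make linearly many. The number of mistakes becomes polynomial in $d$ when $L^3$ falls below a small multiple of $N\log^2d$.

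Our bounds on this last transition differ by a factor $\log\bar x$ in $L^3$. We do not know whether the transition persists when the malicious robots cannot overhear the legitimate ones. The sharp constant is proved only for $L\ge\bar x^{\,C}\log d$. Our algorithms are quasi-polynomial and their constants are not optimized, so a practical rule with the same guarantee remains to be found.

## Appendix

### A. Proof of Lemma 2

Each legitimate bit is wrong with probability at most $\beta-\gamma$. Part 1 follows from Hoeffding's inequality and a union bound over the events.

For part 2, fix a set $S$ of $r$ events. By Hoeffding's inequality, a legitimate robot misreports more than $\beta r$ of them with probability $q\le e^{-2\gamma^2r}$. Let $u=ne^{1-\gamma^2r}+2\gamma^{-2}\log d$. The Chernoff bound shows that at least $u$ robots do so with probability at most
$$(enq/u)^u\le e^{-\gamma^2ru}\le d^{-2r}.$$
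There are at most $d^r$ sets of size $r$, and $\sum_{r\ge1}d^{-r}\le2/d$.

For part 3, a function with values in $[0,1]$ is a mixture of the indicators of its level sets. It therefore suffices to treat indicator functions. There are at most $d^{2k}$ nonempty sets of at most $2k$ coordinates, and at most $2^{4^k}$ indicator functions on each. Apply Hoeffding's inequality and a union bound. ∎
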